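\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{\textit{Proof of #1}}:\\}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Minimax Signal and Noise Estimation in Semi-supervised High-dimensional Logistic Regression\\ with an Unknown Sub-Gaussian Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $N$ covariate vectors in $\R^p$, of which only $n$ come with a response. The covariate distribution is sub-Gaussian and otherwise unknown, the signal is bounded, and no sparsity is assumed. For logistic and probit regression with $n\le p^{1-\alpha}$, where $\alpha\in(0,1)$ is fixed, we prove that the minimax mean squared error for the signal level and for the noise level is of order $\min\{1,\,p/n^2+p/N\}$. In this range, consistency is therefore possible exactly when $n\gg\sqrt p$ and $N\gg p$, and it then takes order $n^2$ unlabeled observations to do as well as with a known covariate distribution. The term $p/N$ remains when the covariance matrix is known, in which case the linear model needs no unlabeled data at all. If the logistic model is only a working model and $p$ is proportional to $n$, then $N=n^2$ suffices for $\sqrt n$-consistent estimation of the signal level and $N\ge n^{2-o(1)}$ is necessary. Our estimator is not computationally efficient. For $n\le p^{1-\alpha}$ we show that no procedure is uniformly consistent if it uses only the labeled sample and polynomially many covariate expectations of inverse polynomial accuracy.
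\end{abstract}

\section{Introduction}

When a regression has many more covariates than responses, its coefficients cannot be recovered without structural assumptions. One may still ask how much of the response the covariates explain. In genetic studies, for example, the response is often a disease indicator, the effects are spread over many markers, and genotypes are available for many individuals whose disease status was never recorded. It is then natural to ask how many labeled and how many unlabeled individuals are needed in order to estimate the signal level $\tau^2$ and the noise level $\sigma^2$.

For the linear model with a known covariance matrix the answer is simple. Dicker (2014) and Janson, Barber and Cand\`es (2017) treated Gaussian covariates. Kong and Valiant (2018) and Livne, Azriel and Goldberg (2022) showed that normality is not needed: under fourth-moment conditions, a U-statistic of order two has mean squared error of order $1/n+p/n^2$. Livne et al.\ (2022) then used the full covariate distribution to reduce its variance by adding zero-estimators, and Livne et al.\ (2025) did the same for the best linear approximation. Unknown covariance matrices were studied by Verzelen and Gassiat (2018) and Kong and Valiant (2018), and sparse models with finitely many unlabeled observations by Cai and Guo (2020). Among the problems left open by Livne et al.\ (2022) are a finite unlabeled sample size, and generalized linear models, in particular logistic regression. This paper treats the two together.

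Results for dense logistic regression with $p\gtrsim n$ have relied on the linear predictor being exactly or nearly normal. Sur and Cand\`es (2019) estimated the signal level under a Gaussian design with $p/n$ constant. Kong and Valiant (2018) showed that order $\sqrt p$ labels suffice for the classification error when the covariates are standard Gaussian. Chen, Liu and Mukherjee (2024) obtained $\sqrt n$-consistent moment estimators in generalized linear models with $p/n$ constant, for Gaussian covariates, and for linear transformations of independent coordinates with delocalized coefficients. The general theory of smooth functionals (Koltchinskii and Li, 2023; Chang and Kuchibhotla, 2026) does not need normality, but it expands around a consistent pilot estimator and so concerns $p=o(n)$.

We obtain three results.

First, we construct an estimator whose mean squared error is at most
\[
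C\Big(\frac1n+\frac{p}{n^2}+\frac pN\Big)
\]
for all $n\le N$ and $p$. The covariates may have any sub-Gaussian distribution, with unknown covariance and arbitrary dependence. The signal must be bounded, and the inverse link must be increasing, Lipschitz and analytic in a strip. The model need not be correct.

Second, we show that this bound is sharp up to a constant in correctly specified logistic and probit regression when $n\le p^{1-\alpha}$. The main point is the term $p/N$. It looks like the error of a crude plug-in step, which one would expect to remove by bias correction. We prove that it cannot be removed, even if all covariate moments up to any fixed order are known. For a logistic working model, the same lower bound for $\tau^2$ holds up to a factor $p^{o(1)}$ whenever $p/n$ is bounded below.

Third, again for $n\le p^{1-\alpha}$, we show that the unlabeled sample cannot be replaced by polynomially many expectations known to inverse polynomial accuracy. Thus the role of the unlabeled data is different from their role in the linear model, where order $p^2$ moments are enough.

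Section~\ref{sec:oracle} describes the setting and builds an oracle estimator from a given covariate distribution. Section~\ref{sec:proposed} turns it into an estimator that uses only the data. The lower bounds are stated in Section~\ref{sec:lower}, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the Appendix.

\section{Oracle Estimator}\label{sec:oracle}

\subsection{Preliminaries}

Let $(X_1,Y_1),\dots,(X_N,Y_N)$ be i.i.d.\ copies of $(X,Y)\in\R^p\times\R$. We observe $X_1,\dots,X_N$ and $Y_1,\dots,Y_n$, where $n\le N$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

Two known real functions are fixed: the inverse link $g$, and a function $f$ that defines the target. We assume that for some $A\ge1$ both extend holomorphically to the strip $|\operatorname{Im}z|<1/A$, and that
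\begin{equation}\label{smooth}
|f'(z)|+|g'(z)|\le A(1+|z|)\ \text{ in the strip},\qquad 0<g'\le A\ \text{ on }\R .
\end{equation}
The identity, logistic and probit choices of $g$ satisfy these conditions.

Fix $L\ge2$ and $R>0$. Let $\mathcal W$ be the class of distributions of $(X,Y)$ for which $\Sigma=E(XX^T)$ is invertible, $\|Y\|_4\le L$,
\begin{equation}\label{subg}
\|v^TX\|_q\le L\sqrt q\,\|v^TX\|_2\quad\text{for all }v\in\R^p,\ q\ge2,
\end{equation}
and there is a vector $\beta$ such that
\begin{equation}\label{model}
E\big[X\{Y-g(X^T\beta)\}\big]=0,\qquad \beta^T\Sigma\beta\le R^2 .
\end{equation}
Since $g$ is strictly increasing, $\beta$ is unique. For logistic $g$ it is the population maximum likelihood coefficient, whether or not the model holds. For logistic or probit $g$, we denote by $\mathcal M\subset\mathcal W$ the correctly specified class, in which $Y\in\{0,1\}$ and $P(Y=1\mid X)=g(X^T\beta)$.

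The target is $\theta=Ef(X^T\beta)$. The two main cases are the signal level and, for a binary response, the noise level:
\[
\tau^2=E(X^T\beta)^2=\beta^T\Sigma\beta,\qquad
\sigma^2=E\big[g(X^T\beta)\{1-g(X^T\beta)\}\big].
\]
On $\mathcal M$ we have $\sigma^2=E\,\var(Y\mid X)$. The covariates need not be centered, so one of them may be an intercept. In that case $\var(X^T\beta)$ is obtained from $f(t)=t^2$ and $f(t)=t$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $L,R,f,g$ and on the parameters fixed in the statement at hand, and never on $n$, $N$, $p$ or the distribution.

\subsection{A polynomial approximation}

Let $\mathcal D$ be the set of distributions $\mu$ on $\R^p$ under which $E_\mu(XX^T)\succeq I/2$ and $\|v^TX\|_q\le2L\sqrt q\,\|v\|$ for all $v$ and all $q\ge2$. Define
\[
G_\mu(b)=E_\mu[Xg(X^Tb)],\qquad H_\mu(b)=E_\mu[XX^Tg'(X^Tb)],\qquad \Theta_\mu(b)=E_\mu f(X^Tb).
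\]
If $\mu$ is the distribution of $X$, then \eqref{model} says that $W=XY$ has mean $m=G_\mu(\beta)$. Hence $\theta=\Theta_\mu(G_\mu^{-1}(m))$ is a function of $m$. Put $R_1=2R+1$ and $\rho=2R_1+2$.

\begin{lemma}\label{lem:reg}
There are constants $0<\lambda\le1\le\Lambda$ such that the following holds for every $\mu\in\mathcal D$. On the ball $\|b\|\le\rho$ we have $\lambda I\preceq H_\mu(b)\preceq\Lambda I$, and $G_\mu$, $\Theta_\mu$ and their first two derivatives have operator norms at most $C$. If $\|b\|\le\rho-1$ and $\|x-G_\mu(b)\|\le\lambda/2$, then $G_\mu(b')=x$ has a unique solution, and $\|b'-b\|\le\|x-G_\mu(b)\|/\lambda$.
\end{lemma}

When $p\gg n$ there is no consistent estimator of $m$. Polynomials in $m$, however, can be estimated without bias. We therefore approximate $\Theta_\mu\circ G_\mu^{-1}$ by a polynomial, following a strategy used by Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Kong and Valiant (2018). We start in one dimension.

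\begin{lemma}\label{lem:poly}
For every $K\ge2$ and each $\phi\in\{g,g',f\}$ there is a real polynomial $P_\phi$ of degree at most $K$ such that, for $X\sim\mu\in\mathcal D$, $\|b\|\le\rho$ and $r\ge0$,
\[
\|P_\phi(X^Tb)-\phi(X^Tb)\|_4\le Ce^{-c\sqrt K},\qquad \|P_\phi^{(r)}(X^Tb)\|_4\le C\,r!\,(8A)^r .
\]
\end{lemma}

Fix $\mu\in\mathcal D$. Let $G_K,H_K,\Theta_K$ be defined as $G_\mu,H_\mu,\Theta_\mu$, with $P_g,P_{g'},P_f$ in place of $g,g',f$. Put $a=1/(2\Lambda)$ and $J=\lceil\log_2K\rceil$. Starting from $b_0=0$, define polynomial maps $b_s=b_s(x)$ by
\begin{equation}\label{iter}
b_{s+1}=b_s+a\sum_{l=0}^{k_s-1}\{I-aH_K(b_s)\}^l\{x-G_K(b_s)\},\qquad
k_s=\begin{cases}1,&0\le s<J,\\ K,&J\le s<2J.\end{cases}
\end{equation}
These are $J$ gradient steps followed by $J$ approximate Newton steps for the equation $G_\mu(b)=x$. The Newton steps keep the number of compositions, and hence the degree, small. Finally, let
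\[
F_K(x)=\Theta_K(b_{2J}(x)),\qquad D=K^{10J+4}=e^{O(\log^2K)} .
\]

\begin{proposition}\label{prop:poly}
There is a constant $K_0$ such that for $K\ge K_0$ and $\mu\in\mathcal D$, the polynomial $F_K$ has degree at most $D$ and satisfies
\begin{equation}\label{acc}
|F_K(G_\mu(b))-\Theta_\mu(b)|\le Ce^{-c\sqrt K}\quad\text{for }\|b\|\le R_1+1 .
\end{equation}
Moreover, at every point $m=G_\mu(b)$ with $\|b\|\le R_1$,
\begin{gather}
\|\nabla F_K(m)\|\le C,\qquad\|\nabla^2F_K(m)\|\le C,\label{low}\\
\|\nabla^jF_K(m)/j!\|_F\le(Dp^{1/4})^j\quad\text{for all }j\ge1.\label{high}
\end{gather}
\end{proposition}

The exponent $1/4$ in \eqref{high} is what matters. A tensor of order $j$ with bounded operator norm can have Frobenius norm of order $p^{(j-1)/2}$, which would call for nearly $p$ labels. The bound $p^{j/4}$ reflects the fact that the inner product of two independent draws from $\mu$ has size $\sqrt p$ in every $L^q$.

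\subsection{An oracle estimator}

Write a polynomial of degree $d\le n$ as $\Phi(x)=\sum_{j=0}^d\langle C_j,x^{\otimes j}\rangle$, with symmetric tensors $C_j$. Its U-statistic is
\[
U_n(\Phi)=\sum_{j=0}^d\binom nj^{-1}\sum_{i_1<\dots<i_j}\langle C_j,W_{i_1}\otimes\dots\otimes W_{i_j}\rangle .
\]
For $\Phi(x)=\|x\|^2$ and $W_i=X_iY_i$, this is the naive estimator of Livne et al.\ (2022). Let $\delta=\sqrt p/n$. If $\delta$ is below a small constant $\delta_0$, specified in the proof, we set
\[
T_\mu=U_n(F_K),\qquad K=\lceil\log^3(1/\delta)\rceil .
\]
Otherwise we set $T_\mu=0$.

\begin{proposition}\label{prop:oracle}
Let $\mu\in\mathcal D$. Let $W_1,\dots,W_n$ be any i.i.d.\ vectors with $\cov(W_1)\preceq16L^4I$ and $E(W_1)=G_\mu(b)$ for some $\|b\|\le R_1$. Then
\[
E\{T_\mu-\Theta_\mu(b)\}^2\le C\Big(\frac1n+\frac p{n^2}\Big).
\]
\end{proposition}

If the covariate distribution is known, we may transform $X$ so that $\Sigma=I$ and take $\mu$ to be its distribution. Then $T_\mu$ estimates $\theta$ at the rate of the linear model. But Proposition~\ref{prop:oracle} does not require the $W_i$ to be generated from $\mu$, and the next section relies on this freedom.

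\section{Proposed Estimator}\label{sec:proposed}

The obvious choice of $\mu$ is the empirical distribution of the unlabeled covariates. It is not in $\mathcal D$ for large $p$ and polynomial $N$: in the direction of one of its own atoms, its $L^q$ norm is at least of order $\sqrt p\,N^{-1/q}$. We replace it by a sub-Gaussian distribution that has nearly the same maps $G$ and $\Theta$. This is a minimum-distance projection in the sense of Donoho and Liu (1988), for the pseudometric
\[
d(\mu,\nu)=\sup_{\|b\|\le2R}\big\{\|G_\mu(b)-G_\nu(b)\|+|\Theta_\mu(b)-\Theta_\nu(b)|\big\}.
\]
The continuous functions on a ball form a separable space, so $\mathcal D$ contains a $d$-dense sequence $\mu_1,\mu_2,\dots$. We fix one, together with a constant $C_0$ that bounds $|\theta|$ on $\mathcal W$.

\medskip
\noindent\textbf{Algorithm 1} (Proposed estimator). If $N<5p$, return $\hat\theta=0$. Otherwise:
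\begin{enumerate}
\item Reserve the first $n_1=\lceil n/2\rceil$ labeled observations. From the other covariate vectors take two disjoint blocks of size $N_1=\lfloor N/5\rfloor$.
\item Let $\hat\Sigma$ be the second-moment matrix of the first block. If it is singular, return $0$. Otherwise replace every $X_i$ by $\hat\Sigma^{-1/2}X_i$.
\item Let $\hat\mu$ be the empirical distribution of the second block. Let $\tilde\mu$ be the first $\mu_i$ with $d(\mu_i,\hat\mu)\le\inf_jd(\mu_j,\hat\mu)+1/N$.
\item Compute $T_{\tilde\mu}$ from the $n_1$ vectors $W_i=X_iY_i$. Return its projection $\hat\theta$ onto $[-C_0,C_0]$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Assume \eqref{smooth}. For all $p\ge1$ and $1\le n\le N$, the estimator of Algorithm~1 satisfies
\[
\sup_{P\in\mathcal W}E(\hat\theta-\theta)^2\le C\min\Big\{1,\ \frac1n+\frac p{n^2}+\frac pN\Big\}.
\]
\end{theorem}

\begin{remark}
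Whitening by unlabeled data, as in Step 2, was used for the linear model by Kong and Valiant (2018). Step 3 does not estimate the covariate distribution in any strong sense. It only finds some sub-Gaussian distribution with nearly the right population score.
\end{remark}

\section{The Cost of an Unknown Covariate Distribution}\label{sec:lower}

\subsection{The minimax rate}

For $k_0\ge2$, let $\mathcal M_{k_0}\subset\mathcal M$ consist of the distributions under which all mixed moments of $X$ of order at most $k_0$ equal those of $N(0,I)$. In particular, $E(X)=0$ and $\Sigma=I$ are known on this class. The following is our main result.

\begin{theorem}\label{thm:main}
Let $g$ be logistic or probit, and let $\theta$ be $\tau^2$ or $\sigma^2$. Fix $\alpha\in(0,1)$ and $k_0\ge2$. For all $n\le p^{1-\alpha}$ and $N\ge n$, and for every class $\mathcal P$ with $\mathcal M_{k_0}\subset\mathcal P\subset\mathcal W$,
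\[
c\min\Big\{1,\ \frac p{n^2}+\frac pN\Big\}\le\inf_{T}\sup_{P\in\mathcal P}E(T-\theta)^2\le C\min\Big\{1,\ \frac p{n^2}+\frac pN\Big\},
\]
where the infimum is over all estimators. The lower bound $c\min\{1,p/n^2\}$ holds for all $n$ and $p$, already on the subclass of $\mathcal M$ with $X\sim N(0,I)$.
\end{theorem}

By the last assertion and Proposition~\ref{prop:oracle}, the worst-case risk with a known covariate distribution is of order $\min\{1,p/n^2\}$ when $p\ge n$. The next corollary is therefore immediate.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, the minimax risk tends to zero if and only if $n/\sqrt p\to\infty$ and $N/p\to\infty$. If $n/\sqrt p\to\infty$, the risk has the same order as with a known covariate distribution if and only if $\liminf N/n^2>0$.
\end{corollary}

\begin{example}
Let $p=n^{3/2}$, and suppose that $E(X)=0$ and $\Sigma=I$ are known. In the linear model, Proposition~1 of Livne et al.\ (2022) shows that the naive estimator has mean squared error $O(n^{-1/2})$ on $\mathcal W$, with no unlabeled data. In the logistic model no estimator is uniformly consistent while $N=O(n^{3/2})$. Beyond that point the risk is of order $n^{3/2}/N$, and it reaches $n^{-1/2}$ at $N=n^2$.
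\end{example}

The lower bound rests on a confounding between the length of $\beta$ and the shape of the covariate distribution in the direction of $\beta$. A change of size $\epsilon$ in the length can be offset by a change of size $O(\epsilon)$ in the shape, so that all low-order joint moments of $(X,Y)$ stay the same. The labels are too few to locate the direction. The unlabeled data locate it only when $N\epsilon^2$ is of order $p$. Hidden directions with matched moments were used in this way by Diakonikolas, Kane and Stewart (2017). Here both hypotheses carry a detectable signal, so neither is close to pure noise. We compare them through the overlap of two draws from the posterior distribution of the direction.

\subsection{Proportional dimension}

Livne et al.\ (2022) work mostly with $p$ proportional to $n$. For a logistic working model, the term $p/N$ persists in that regime up to a subpolynomial factor.

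\begin{theorem}\label{thm:prop}
Let $g$ be logistic and fix $\gamma>0$. For all $p\ge\gamma n$ and $N\ge n$,
\[
\inf_T\sup_{P\in\mathcal W}E(T-\tau^2)^2\ge c\min\Big\{1,\frac p{n^2}\Big\}+c\min\Big\{1,\frac pN\Big\}e^{-C\sqrt{\log p}} .
\]
The bound holds already for binary responses with $E(X)=0$ and $\Sigma=I$.
\end{theorem}

Together with Theorem~\ref{thm:upper}, this shows that when $p/n$ tends to a positive constant, mean squared error $O(1/n)$ over $\mathcal W$ is attainable with $N=n^2$ and requires $N\ge n^{2-o(1)}$.

\subsection{Procedures based on known expectations}

A zero-estimator $n^{-1}\sum_i\psi(X_i)-E\psi(X)$ uses the covariate distribution through a single expectation. One may hope that a manageable number of such expectations could replace the search in Step 3 of Algorithm~1. We formalize this with the statistical query model of Kearns (1998).

\begin{definition}
A \emph{$\kappa$-query procedure} sees the $n$ labeled observations and may process them in any way. It may also choose, adaptively, at most $p^\kappa$ functions $\psi:\R^p\to\R$. For each of them it receives a number, which is called \emph{valid} if it is within $p^{-\kappa}\|\psi(X)\|_2$ of $E\psi(X)$.
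\end{definition}

\begin{theorem}\label{thm:sq}
Let $g$ be logistic or probit, let $\theta$ be $\tau^2$ or $\sigma^2$, and fix $\alpha\in(0,1)$ and $\kappa>0$. For all sufficiently large $p$, all $n\le p^{1-\alpha}$ and every $\kappa$-query procedure $T$, there are $P\in\mathcal M_2$ and a rule that gives valid answers for which $E(T-\theta)^2\ge c$.
\end{theorem}

For example, with $n=p^{2/3}$ labels, $N=p\log p$ covariate vectors give consistency by Theorem~\ref{thm:upper}, whereas no $\kappa$-query procedure is uniformly consistent, however large the fixed value of $\kappa$.

\section{Discussion}\label{sec:disc}

For sub-Gaussian covariates, bounded signal and $n\le p^{1-\alpha}$, we determined how the labeled and unlabeled sample sizes jointly limit the estimation of the signal and noise levels in logistic and probit regression. Labels are needed in the same number as in the linear model. Unlabeled observations, which only improve constants in the linear model with known covariance, are now necessary for consistency. Treating the covariate distribution as known is justified, in the minimax sense, only when $N$ is at least of order $n^2$.

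The results describe statistical limits. Algorithm~1 involves a search over distributions and large constants, and we do not propose it for practical use. Theorem~\ref{thm:sq} suggests that efficient methods in this range need more structure, such as independent covariates.

Several questions remain. The constant in Theorem~\ref{thm:main} depends on $\alpha$, and we have not determined the rate in the correctly specified model when $p\le n^{1+o(1)}$. Theorem~\ref{thm:prop} covers proportional dimension only for the working model, and only up to the factor $e^{-C\sqrt{\log p}}$. Finally, our upper bound uses covariate moments of growing order, while fourth moments suffice in the linear model. We do not know whether they suffice here.

\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Cai, T. T. and Z. Guo (2020). Semisupervised inference for explained variance in high dimensional linear regression and its applications. \emph{J. R. Stat. Soc. B} 82, 391--419.
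\item Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
\item Chang, W. and A. K. Kuchibhotla (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
\item Chen, X., L. Liu and R. Mukherjee (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.
\item Diakonikolas, I., D. M. Kane and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{Proc. 58th IEEE FOCS}.
\item Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. \emph{Biometrika} 101, 269--284.
\item Donoho, D. L. and R. C. Liu (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.} 16, 552--586.
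\item Janson, L., R. F. Barber and E. Cand\`es (2017). EigenPrism: inference for high dimensional signal-to-noise ratios. \emph{J. R. Stat. Soc. B} 79, 1037--1065.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. \emph{J. ACM} 45, 983--1006.
\item Koltchinskii, V. and M. Li (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
\item Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. \emph{Adv. Neural Inf. Process. Syst.} 31. arXiv:1805.01626.
\item Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.
\item Livne, I., D. Azriel and Y. Goldberg (2022). Improved estimators for semi-supervised high-dimensional regression model. \emph{Electron. J. Stat.} 16, 5437--5487. We refer to the version of February 2021, arXiv:2102.07203.
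\item Livne, I., D. Azriel and Y. Goldberg (2025). A zero-estimator approach for estimating the signal level in a high-dimensional model-free setting. \emph{J. Statist. Plann. Inference} 234, 106207.
\item Sur, P. and E. J. Cand\`es (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proc. Natl. Acad. Sci. USA} 116, 14516--14525.
\item Trefethen, L. N. (2013). \emph{Approximation Theory and Approximation Practice}. SIAM.
\item Verzelen, N. and E. Gassiat (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24, 3683--3710.
\end{list}
\endgroup

\section{Appendix}

We write $L_1=2L$, and drop the subscript $\mu$ while $\mu\in\mathcal D$ is fixed.

\pf{Lemma \ref{lem:reg}}
By \eqref{smooth} and Cauchy's estimate, the first two derivatives of $f$ and $g$ are bounded by $C(1+|t|)$ on $\R$. The upper bounds then follow from H\"older's inequality. For a unit vector $v$ and $\|b\|\le\rho$,
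\[
E\big[(v^TX)^2\mathbf 1\{|X^Tb|>s\}\big]\le\|v^TX\|_4^2\,\|X^Tb\|_2/s\le1/4
\]
for a large enough constant $s$. Since $E(v^TX)^2\ge1/2$, we get $v^TH(b)v\ge\frac14\min_{|t|\le s}g'(t)>0$.

The map $G$ is the gradient of a strictly convex function $\Psi$, so it is injective. Minimize $\Psi(b')-x^Tb'$ over $\|b'-b\|\le1$. On the boundary, the outward radial derivative is at least $\lambda-\|x-G(b)\|>0$. Hence the minimizer is interior and solves $G(b')=x$. Finally, $\lambda\|b'-b\|^2\le(b'-b)^T\{x-G(b)\}$. \qed

\pf{Lemma \ref{lem:poly}}
Each $\phi$ satisfies $|\phi(z)|\le C(1+|z|)^2$ in the strip. Put $M=12eL_1\rho\sqrt K$ and $y=1/(2AM)$. The ellipse with foci $\pm M$ and semi-axes $M\cosh y$, $M\sinh y$ lies in the strip. Hence the Chebyshev expansion $\phi(z)=\sum_ja_j\mathsf T_j(z/M)$ has $|a_j|\le CM^2e^{-jy}$ (Trefethen, 2013, Theorem 8.1). Let $P_\phi$ be its partial sum of degree $K$.

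Let $t$ be real and $|z-t|\le1/(8A)$. If $|t|\le M/2$, then $z$ lies in the ellipse with $y/2$ in place of $y$, where $|\mathsf T_j(z/M)|\le e^{jy/2}$. Thus $|P_\phi(z)-\phi(z)|\le CM^3e^{-Ky/2}$. If $|t|>M/2$, then $|\mathsf T_j(z/M)|\le(2|z|/M+1)^j\le(6|t|/M)^K$ for $j\le K$, so both $|P_\phi(z)|$ and $|\phi(z)|$ are at most $CM^3(6|t|/M)^K$. In all cases,
\[
\max_{|z-t|\le1/(8A)}|P_\phi(z)-\phi(z)|\le CM^3\big\{e^{-Ky/2}+(6|t|/M)^K\big\}.
\]
At $t=X^Tb$ we have $\|(6|t|/M)^K\|_4\le(6L_1\rho\sqrt{4K}/M)^K=e^{-K}$. So the right side has $L^4$ norm at most $Ce^{-c\sqrt K}$, which proves the first claim. It also follows that $\max_{|z-t|\le1/(8A)}|P_\phi(z)|$ has $L^4$ norm at most $C$. Cauchy's estimate gives the second claim. \qed

\medskip
The proof of \eqref{high} uses a seminorm that behaves well under composition. Fix $m\in\R^p$ and $t>0$. For a polynomial map $\Phi$ from $\R^p$ to $\R^d$, where $d\in\{1,p\}$, write
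\[
\Phi(m+z)=\Phi(m)+\sum_{j\ge1}\Phi_jz^{\otimes j},
\]
where $\Phi_j=\nabla^j\Phi(m)/j!$ is viewed as a $d\times p^j$ matrix. Let $\|B\|_{(4)}=\|BB^T\|_F^{1/2}$ be the Schatten $4$-norm, and define
\[
[\Phi]=\sum_{j\ge1}t^j\|\Phi_j\|_{(4)} .
\]
Then $[B\Phi]\le\|B\|\,[\Phi]$ for a constant matrix $B$, and the identity map has $[\id]=tp^{1/4}$. For $d=1$, the norm $\|\Phi_j\|_{(4)}$ is the Frobenius norm.

\begin{lemma}\label{lem:schatten}
Let $X\sim\mu\in\mathcal D$ and $w=w(X)\in L^2$. Let $V_1,\dots,V_r$, $r\ge1$, be polynomial maps of $\R^p$ into itself that vanish at $m$. Each of the two maps
\[
x\mapsto E\Big[wX\prod_{i=1}^rX^TV_i(x)\Big],\qquad x\mapsto E\Big[w\prod_{i=1}^rX^TV_i(x)\Big]
\]
has seminorm at most $\|w\|_2\,(L_1\sqrt{2r+2})^{r+1}\prod_i[V_i]$.
\end{lemma}

\begin{proof}
Let $X'$ be an independent copy of $X$, and let $S$ be a $p\times p$ matrix with rows $s_l^T$. Condition on $X'$ and then apply Minkowski's inequality in $L^{q/2}$. For $q\ge2$ this gives
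\begin{equation}\label{bilinear}
\|X^TSX'\|_q\le L_1\sqrt q\,\Big\|\sum_l(s_l^TX')^2\Big\|_{q/2}^{1/2}\le L_1^2q\,\|S\|_F .
\end{equation}
By multilinearity and the triangle inequality, we may assume that each $V_i$ is homogeneous, $V_i(m+z)=B_iz^{\otimes j_i}$, where $B_i$ is its Taylor coefficient. The first map is then $Bz^{\otimes j}$, with $j=\sum_ij_i$ and
\[
B=E\big[wX(B_1^TX\otimes\dots\otimes B_r^TX)^T\big].
\]
Its Taylor coefficient is $B$ times the orthogonal projection onto symmetric tensors, and so has norm at most $\|B\|_{(4)}$. If $\|S\|_F=1$, then H\"older's inequality and \eqref{bilinear} with $q=2r+2$ give
\begin{align*}
\langle BB^T,S\rangle&=E\Big[w(X)w(X')\,X^TSX'\prod_iX^TB_iB_i^TX'\Big]\\
&\le\|w\|_2^2\,\{L_1^2(2r+2)\}^{r+1}\prod_i\|B_i\|_{(4)}^2 .
\end{align*}
The supremum of the left side over $S$ is $\|B\|_{(4)}^2$. For the second map, omit the factor $X^TSX'$.
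\end{proof}

\pf{Proposition \ref{prop:poly}}
Each step of \eqref{iter} multiplies the degree bound by at most $K^2$, so $F_K$ has degree at most $K^{4J+1}\le D$. By Lemma~\ref{lem:poly} and H\"older's inequality, on $\|b\|\le\rho$ the maps $G_K,H_K,\Theta_K$ are within $\varepsilon=Ce^{-c\sqrt K}$ of $G,H,\Theta$. For large $K$ we therefore have, on this ball,
\begin{equation}\label{contr}
0\preceq I-aH_K(b)\preceq(1-a\lambda/2)I .
\end{equation}

\emph{Proof of \eqref{acc}.} Let $x=G(b^*)$ with $\|b^*\|\le R_1+1$, and put $e_s=\|b_s(x)-b^*\|$. As long as $e_s\le R_1+1$, the point $b_s(x)$ lies in the ball of radius $\rho$. For $s<J$, Lemma~\ref{lem:reg} gives $e_{s+1}\le(1-a\lambda)e_s+a\varepsilon$. For large $K$ this preserves $e_s\le R_1+1$, and $e_J\le(R_1+1)(1-a\lambda)^J+\varepsilon/\lambda$, which tends to zero as $K\to\infty$.

By \eqref{contr}, the matrix $a\sum_{l<K}(I-aH_K)^l=H_K^{-1}\{I-(I-aH_K)^K\}$ is within $C\varepsilon$ of $H^{-1}$. Since $G$ has a bounded second derivative, for $s\ge J$ we get $e_{s+1}\le C_1(e_s^2+\varepsilon)$, with a constant $C_1\ge1$. Thus $z_s=2C_1e_s$ satisfies $z_{s+1}\le\max\{z_s^2,4C_1^2\varepsilon\}$. For large $K$, both $z_J$ and $4C_1^2\varepsilon$ are at most $1/2$. The iterates then stay in the ball, and $z_{2J}\le\max\{2^{-K},4C_1^2\varepsilon\}$ because $2^J\ge K$. As $\Theta$ is Lipschitz on the ball, \eqref{acc} follows.

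\emph{Proof of \eqref{low}.} Let $v$ be a unit vector and $\phi(s)=F_K(m+sv)$ for $|s|\le\lambda/2$. By Lemma~\ref{lem:reg} and the inverse function theorem, $\phi_0(s)=\Theta(G^{-1}(m+sv))$ is well defined, and $\phi_0,\phi_0',\phi_0''$ are bounded by $C$. By \eqref{acc}, $|\phi-\phi_0|\le Ce^{-c\sqrt K}$. In particular, $\phi$ is a bounded polynomial of degree at most $D$. Markov's inequality for derivatives of polynomials, applied three times, gives $|\phi'''|\le CD^6$. Comparing the first and second central differences of $\phi$ and $\phi_0$ with step $s=D^{-6}$, we obtain
\[
|\phi'(0)|+|\phi''(0)|\le C\big(1+e^{-c\sqrt K}s^{-2}+D^6s\big)\le C,
\]
since $\log D=O(\log^2K)$.

\emph{Proof of \eqref{high}.} Take $t=1/(Dp^{1/4})$, so that $[\id]=1/D$. Let $b$ and $u$ be polynomial maps with $\|b(m)\|\le\rho$ and $[b]\le1/K$. For each polynomial $P$ of Lemma~\ref{lem:poly},
\[
P(X^Tb)=P(X^Tb(m))+\sum_{r=1}^K\frac{P^{(r)}(X^Tb(m))}{r!}\big(X^T\{b-b(m)\}\big)^r .
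\]
Lemmas~\ref{lem:poly} and~\ref{lem:schatten} show that, for large $K$,
\begin{equation}\label{comp1}
\max\{[G_K(b)],[\Theta_K(b)]\}\le\sum_{r=1}^K(C\sqrt K)^{r+1}[b]^r\le K^2[b].
\end{equation}
Next write $X^Tu=X^Tu(m)+X^T\{u-u(m)\}$. We absorb the first term into the weight $w$, using the $L^4$ bound of Lemma~\ref{lem:poly}, and treat the second as one more factor. This gives
\begin{equation}\label{comp2}
\big[\{H_K(b)-H_K(b(m))\}u\big]\le\sum_{r=1}^K(C\sqrt K)^{r+2}[b]^r\big(\|u(m)\|+[u]\big)\le K^2[b]\big(\|u(m)\|+[u]\big).
\end{equation}

Consider one step of \eqref{iter}. Write $b=b_s$, recall that $\|b(m)\|\le\rho$, and suppose that $y=\max\{[b],[\id]\}\le K^{-4}$. We have $b_{s+1}=b+u_{k_s}$, where $u_0=0$ and
\[
u_{l+1}=\{I-aH_K(b(m))\}u_l-a\{H_K(b)-H_K(b(m))\}u_l+a\{\id-G_K(b)\}.
\]
By \eqref{contr}, $\|u_l(m)\|\le C$ for all $l$. As long as $[u_l]\le1$, it follows from \eqref{contr}, \eqref{comp1} and \eqref{comp2} that
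\[
[u_{l+1}]\le[u_l]+K^2y(C+1)+y+K^2y\le[u_l]+K^3y .
\]
By induction, $[u_l]\le lK^3y\le1$ for $l\le K$, and hence $[b_{s+1}]\le K^5y$. A second induction, on $s$, gives $\max\{[b_s],[\id]\}\le K^{5s}/D\le K^{-4}$ for $s\le2J$. By \eqref{comp1}, $[F_K]\le1$. So the $j$th Taylor coefficient of $F_K$ has Frobenius norm at most $t^{-j}$. \qed

\pf{Proposition \ref{prop:oracle}}
We have $\log D=O(\{\log\log(1/\delta)\}^2)$. Choose $\delta_0$ so that $\delta\le\delta_0$ implies $K\ge K_0$, $D\le\delta^{-1/10}$ and $16L^4D^3\delta\le1/2$. Then $D\le n$, because $\delta\ge1/n$, and $T_\mu$ is well defined. If $\delta>\delta_0$, the claim holds because $\Theta_\mu(b)$ is bounded.

Let $m=E(W_1)$ and $\xi_i=W_i-m$. For every polynomial $\Phi$ of degree at most $n$,
\[
U_n(\Phi)=\Phi(m)+\sum_{j\ge1}\binom nj^{-1}\sum_{i_1<\dots<i_j}\Phi_j(\xi_{i_1}\otimes\dots\otimes\xi_{i_j}).
\]
Indeed, for $\Phi(x)=(v^Tx)^d$ this follows by expanding the products of $v^Tm+v^T\xi_i$, and such powers span all polynomials. The summands are centered and uncorrelated, and each has variance at most $(16L^4)^j\|\Phi_j\|_F^2$. Take $\Phi=F_K$. We use \eqref{low} for $j\le2$. For $3\le j\le D$ we use \eqref{high} and $\binom nj^{-1}\le(D/n)^j$. Thus
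\[
\var(T_\mu)\le\frac Cn+\frac{Cp}{n^2}+\sum_{j\ge3}(16L^4D^3\delta)^j\le\frac Cn+C\delta^2+CD^9\delta^3\le\frac Cn+C\delta^2 .
\]
By \eqref{acc}, the bias is at most $C\exp\{-c\log^{3/2}(1/\delta)\}\le C\delta$. \qed

\pf{Theorem \ref{thm:upper}}
The error is always at most $2C_0$, so we may assume $N\ge5p$. Then $N_1\ge p$.

We first record a standard chaining bound. Let the functions $\phi_s$ depend continuously on $s$, which ranges over a subset of a ball of constant radius in $\R^{2p}$ that contains $0$. Assume that $\phi_0$ is constant, and that $\phi_s(X)-\phi_{s'}(X)$ has sub-exponential norm at most $C\|s-s'\|$. Take nets at the scales $2^{-j}$, of size at most $e^{Cp(j+1)}$, and apply Bernstein's inequality and a union bound to the links between successive nets. For $N_1$ independent copies of $X$ we obtain
\begin{equation}\label{chain}
\Big\|\sup_s\Big|\frac1{N_1}\sum_i\phi_s(X_i)-E\phi_s(X)\Big|\Big\|_2\le C\sum_{j\ge0}2^{-j}\bigg\{\sqrt{\frac{p(j+1)}{N_1}}+\frac{p(j+1)}{N_1}\bigg\}\le C\sqrt{\frac pN}.
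\end{equation}

Apply \eqref{chain} to $(v^T\Sigma^{-1/2}X)^2$, $\|v\|\le1$. By Chebyshev's inequality, $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$ except on an event of probability at most $Cp/N$, which contributes at most $Cp/N$ to the risk. Condition on a first block outside this event. After Step 2, the covariate distribution $\mu$ belongs to $\mathcal D$. The new coefficient vector $\hat\Sigma^{1/2}\beta$, which we again call $\beta$, has norm at most $2R$. Moreover,
\[
\theta=\Theta_\mu(\beta),\qquad E(W)=G_\mu(\beta),\qquad E(v^TW)^2\le\|v^TX\|_4^2\|Y\|_4^2\le16L^4\|v\|^2 .
\]

Next apply \eqref{chain} to $(v^TX)g(X^Tb)$ and to $f(X^Tb)$, for $\|v\|\le1$ and $\|b\|\le2R$. By \eqref{smooth}, their increments are bounded by sums of products of two sub-Gaussian variables, one of which has norm $O(\|s-s'\|)$. Hence $E\,d(\hat\mu,\mu)^2\le Cp/N$. Since $\mu\in\mathcal D$, Step 3 gives
\[
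\tilde d:=d(\tilde\mu,\mu)\le2d(\hat\mu,\mu)+1/N,\qquad\text{so that}\quad E(\tilde d^{\,2})\le Cp/N .
\]
The event $\tilde d>\lambda/2$ therefore also contributes at most $Cp/N$ to the risk. On its complement, $\|E(W)-G_{\tilde\mu}(\beta)\|\le\tilde d\le\lambda/2$. Lemma~\ref{lem:reg}, applied to $\tilde\mu$, yields a vector $\tilde\beta$ with
\[
G_{\tilde\mu}(\tilde\beta)=E(W),\qquad\|\tilde\beta-\beta\|\le\tilde d/\lambda,\qquad|\Theta_{\tilde\mu}(\tilde\beta)-\theta|\le C\tilde d .
\]
In particular $\|\tilde\beta\|\le R_1$. The reserved labeled observations are independent of both blocks. Conditionally on the blocks, Proposition~\ref{prop:oracle} bounds the mean square of $T_{\tilde\mu}-\Theta_{\tilde\mu}(\tilde\beta)$ by $C(1/n+p/n^2)$. Projection onto $[-C_0,C_0]$ does not increase the error, and the theorem follows. \qed

\medskip
We turn to the lower bounds. We use Le Cam's argument in the following form. Suppose that the target equals $\theta_0$ on one family of distributions and $\theta_1$ on another, and that two mixtures of the data over these families have total variation distance at most $1/2$. Then, under one of the mixtures, every estimator errs by at least $|\theta_0-\theta_1|/2$ with probability at least $1/4$. The minimax risk is thus at least $(\theta_0-\theta_1)^2/16$.

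Put $S=2Y-1$ and $h=2g-1$. For both links, $h$ is odd, $1$-Lipschitz and real analytic, with $h'>0$. Let $Z\sim N(0,1)$. Let $\Q$ be the distribution under which $X\sim N(0,I)$ and $S$ is an independent uniform sign. Suppose that $\phi(Z)\in L^2$ has normalized Hermite coefficients $\phi_j$. For unit vectors $u,u'$,
\begin{equation}\label{mehler}
E_\Q\,\phi(u^TX)\phi(u'^TX)=\sum_j\phi_j^2\,(u^Tu')^j .
\end{equation}

Given bounded functions $\eta,v_0,v_1$ on $\R$, define
\[
\ell_0(t,s)=1+sv_0(t),\qquad\ell_1(t,s)=1+\eta(t)+sv_1(t),
\]
and let $P_{i,u}$ have density $\ell_i(u^Tx,s)$ with respect to $\Q$. Let $\mathbb M_i$ be the distribution of all the observed data when $u$ is uniform on $\{\pm p^{-1/2}\}^p$ and, given $u$, the observations are drawn from $P_{i,u}$.

\begin{lemma}\label{lem:tv}
Let $k\ge3$, $0<\zeta\le2$ and $t_0>0$ with $pt_0^2\ge8\zeta n$. Assume that $0\le\ell_0,\ell_1\le1+\zeta$, that $|\eta|\le\frac14\min\{1,\sqrt{p/N}\}$, and that $\eta(Z)$ and $v_1(Z)-v_0(Z)$ are orthogonal to all polynomials in $Z$ of degree less than $k$. Put $\omega=t_0^k+6e^{-pt_0^2/16}$.
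\begin{enumerate}
\item[(a)] Under $P_{i,u}$, the vector $X$ satisfies \eqref{subg}, and its moments of order less than $k$ are those of $N(0,I)$.
\item[(b)] Let $\mathcal L$ consist of at most $n$ labeled observations that are independent given $u$, each drawn from a specified one of $P_{0,u}$ and $P_{1,u}$. Let $u'$ be drawn from the posterior given $\mathcal L$, conditionally independently of $u$, and put $\varrho=u^Tu'$. Then $E|\varrho|^k\le\omega$.
\item[(c)] The total variation distance between $\mathbb M_0$ and $\mathbb M_1$ is at most $(2n+\sqrt p)\sqrt\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The density of $X$ with respect to $N(0,I)$ is $1$ or $1+\eta(u^Tx)$, and so lies in $[3/4,5/4]$. Under $\Q$, the conditional expectation given $u^TX$ of a monomial of degree less than $k$ is a polynomial of degree less than $k$. Hence these moments are unchanged, and $\Sigma=I$. The bound on the density now gives \eqref{subg}.

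(b) The likelihood ratio of $\mathcal L$ given $u$, with respect to the product of copies of $\Q$, is at most $e^{\zeta n}$. Let $\bar\ell$ be its average over $u$. This is the marginal density of $\mathcal L$, so $P(\bar\ell<e^{-pt^2/4})\le e^{-pt^2/4}$. Outside that event, the posterior has density at most $e^{\zeta n+pt^2/4}$ with respect to the prior. For fixed $u$, the prior probability of $\{u':|u^Tu'|>t\}$ is at most $2e^{-pt^2/2}$, by Hoeffding's inequality. Therefore
\begin{equation}\label{overlap}
P(|\varrho|>t)\le3e^{\zeta n-pt^2/4}\le3e^{-pt^2/8}\quad\text{for }t\ge t_0 .
\end{equation}
Since $|\varrho|\le1$, part (b) follows.

(c) Let $\mathbb M'$ have the same labeled part as $\mathbb M_1$, with independent $N(0,I)$ unlabeled vectors. We first compare $\mathbb M_1$ with $\mathbb M'$. Given the labeled sample $\mathcal L$, the likelihood ratio is $E[\prod_{i>n}\{1+\eta(u^TX_i)\}\mid\mathcal L]$, where the expectation is over the posterior of $u$. By \eqref{mehler} and $N\|\eta(Z)\|_2^2\le p/16$, its second moment is at most
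\[
E\big[(1+\|\eta(Z)\|_2^2|\varrho|^k)^{N}\mid\mathcal L\big]\le E\big[e^{p|\varrho|^k/16}\mid\mathcal L\big].
\]
We may assume $p\omega\le1$, since otherwise (c) is trivial. By \eqref{overlap}, $V=e^{p\varrho^2/16}$ satisfies $P(V>y)\le3y^{-2}$ for $y\ge y_0=e^{pt_0^2/16}$. Hence $E[V\mathbf 1\{V>y_0\}]\le6/y_0$, and
\[
Ee^{p|\varrho|^k/16}-1\le e^{pt_0^k/16}-1+6/y_0\le p\omega .
\]
By the Cauchy--Schwarz inequality, $\mathbb M_1$ and $\mathbb M'$ are at distance at most $\frac12\sqrt{p\omega}$.

To pass from $\mathbb M'$ to $\mathbb M_0$, we change the labeled observations from $P_{1,u}$ to $P_{0,u}$ one at a time. In a given step, let $\mathcal L$ be the other $n-1$ labeled observations. Let $\Delta_u(x,s)=(\ell_1-\ell_0)(u^Tx,s)$, so that $|\Delta_u|\le3$. Applying \eqref{mehler} to $\eta$ and to $v_1-v_0$ gives $|E_\Q\Delta_u\Delta_{u'}|\le9|\varrho|^k$. The distance between the two distributions in this step is
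\[
\tfrac12E\big\|E(\Delta_u\mid\mathcal L)\big\|_{L^1(\Q)}\le\tfrac12\big\{E(E_\Q\Delta_u\Delta_{u'})\big\}^{1/2}\le\tfrac32\sqrt\omega ,
\]
by (b). Summing over the $n$ steps proves (c).
\end{proof}

\pf{Theorem \ref{thm:main}}
The upper bound is Theorem~\ref{thm:upper}, because $1/n\le p/n^2$.

\emph{The term $p/n^2$.} This part is the usual second-moment argument; compare Kong and Valiant (2018). Let $X\sim N(0,I)$. We compare $\beta=0$ with $\beta=ru$, where $u$ is uniform on $\{\pm p^{-1/2}\}^p$ and $r^2=\min\{R^2,\sqrt p/n\}$. The unlabeled data have the same distribution under both. The second moment of the likelihood ratio is $E\{1+\chi(\varrho)\}^n$, where $\varrho=u^Tu'$ for independent $u,u'$, and $\chi(\varrho)=E_\Q\,h(ru^TX)h(ru'^TX)$. By \eqref{mehler}, $\chi$ is odd and $|\chi(\varrho)|\le r^2|\varrho|$. Since $\varrho$ is symmetric,
\[
E\{1+\chi(\varrho)\}^n\le E\cosh\{n\chi(\varrho)\}\le E\cosh(nr^2\varrho)\le e^{n^2r^4/(2p)}\le e^{1/2}.
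\]
The total variation distance is thus less than $1/2$. The values of $\tau^2$ differ by $r^2$, and those of $\sigma^2$ by $Eh(rZ)^2/4\ge cr^2$. This gives the lower bound $c\min\{1,p/n^2\}$ for all $n$ and $p$. It also proves the theorem when $p$ is bounded, so we may now take $p$ large.

\emph{The term $p/N$.} Fix an integer $k>\max\{k_0,8/\alpha\}$. We claim that the $2k+1$ functions
\begin{equation}\label{family}
t^j,\quad t^jh(Rt)\quad(0\le j<k),\qquad h(Rt)^2
\end{equation}
are linearly independent on $[-1,1]$. A linear relation among them extends to $\R$ by analyticity. In terms of $e(t)=1-h(Rt)$ it reads $P_0+P_1e+c_2e^2=0$, where $P_0,P_1$ are polynomials and $c_2$ is a real number. The function $e$ is positive and decays faster than every power as $t\to+\infty$. This forces first $P_0=0$, then $P_1=0$, and then $c_2=0$, which proves the claim.

For $0<\epsilon\le R/2$, we seek a function $\eta$ such that, for $0\le j<k$,
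\begin{gather*}
E[\eta(Z)Z^j]=0,\qquad E[\eta(Z)h(RZ)^2]=0,\\
E[\eta(Z)Z^jh(RZ)]=E\big[Z^j\{h((R-\epsilon)Z)-h(RZ)\}\big].
\end{gather*}
Take $\eta$ to be the indicator of $[-1,1]$ times a linear combination of the functions \eqref{family}. The matrix of this linear system is their Gram matrix on $[-1,1]$ with the Gaussian weight. It is invertible and does not depend on $\epsilon$. The right sides are $O(\epsilon)$. Hence there is a solution with $|\eta|\le C_k\epsilon$, where $C_k$ depends only on $k$, $R$ and $g$. Choose
\[
\epsilon=\min\Big\{\frac R2,\frac1{4C_k}\Big\}\min\Big\{1,\sqrt{\frac pN}\Big\},\qquad v_0(t)=h((R-\epsilon)t),\qquad v_1(t)=\{1+\eta(t)\}h(Rt).
\]
Then $\ell_1(t,s)=\{1+\eta(t)\}\{1+sh(Rt)\}$. So $P_{0,u}$ and $P_{1,u}$ are both correctly specified, with coefficient vectors $(R-\epsilon)u$ and $Ru$, respectively.

The assumptions of Lemma~\ref{lem:tv} hold with $\zeta=2$ and $t_0=4p^{-\alpha/2}$. By part (a), both families lie in $\mathcal M_{k_0}$. We have $\omega=4^kp^{-k\alpha/2}+6e^{-p^{1-\alpha}}\le Cp^{-4}$, so by part (c) the distance between the mixtures tends to zero. The values of $\tau^2$ differ by $R^2-(R-\epsilon)^2\ge R\epsilon$. Because $E[\eta(Z)h(RZ)^2]=0$, the values of $\sigma^2$ differ by
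\[
\tfrac14E\{h(RZ)^2-h((R-\epsilon)Z)^2\}\ge c\epsilon .
\]
Here we used that $r\mapsto Eh(rZ)^2$ has a positive continuous derivative on $[R/2,R]$. The risk is therefore at least $c\epsilon^2\ge c\min\{1,p/N\}$. Combining the two lower bounds completes the proof. \qed

\pf{Theorem \ref{thm:prop}}
The first term was obtained in the preceding proof, and it covers bounded $p$. Let $p$ be large, and put $\zeta=\min\{\gamma/32,1/2\}$, $t_0=1/2$ and $k=\lceil4\log_2p\rceil$. Here $h(t)=\tanh(t/2)$. Fix a constant $\tau_0\in(0,R]$ so small that
\[
\zeta_0:=E[Zh(\tau_0Z)]/E|Z|\le\zeta/2 .
\]
Let $\phi(t)=th(\tau_0t)$. Let $\mathcal E$ be the minimum of $\|\phi(Z)-P(Z)\|_1$ over polynomials $P$ of degree less than $k$. We first show that
\begin{equation}\label{approxlow}
\mathcal E\ge e^{-C\sqrt k}.
\end{equation}

In the integral $E[\phi(Z)e^{iyZ}]$, with $y>0$, shift the contour to the line $\operatorname{Im}t=2\pi/\tau_0$. On this line $|h(\tau_0t)|\le1$, so the new integral is $O(e^{-2\pi y/\tau_0})$. The only pole crossed is the simple pole at $i\pi/\tau_0$, and its residue is a nonzero constant times $e^{-\pi y/\tau_0}$. Hence $|E[\phi(Z)e^{iyZ}]|\ge ce^{-\pi y/\tau_0}$ for large $y$.

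The minimizing polynomial satisfies $\|P(Z)\|_1\le2\|\phi(Z)\|_1\le2$. Gaussian hypercontractivity states that $\|P(Z)\|_4\le3^{k/2}\|P(Z)\|_2$ (Janson, 1997, Theorem 5.10). With H\"older's inequality it gives $\|P(Z)\|_2\le3^k\|P(Z)\|_1$. The normalized Hermite coefficients of $e^{iyt}$ are $e^{-y^2/2}(iy)^j/\sqrt{j!}$. Thus, for $y=4\sqrt k$,
\[
|E[P(Z)e^{iyZ}]|\le2\cdot3^k\Big(e^{-y^2}\sum_{j<k}\frac{y^{2j}}{j!}\Big)^{1/2}\le2\cdot3^k\,2^{k/2}e^{-y^2/4}\le2e^{-2k}.
\]
It follows that $\mathcal E\ge ce^{-4\pi\sqrt k/\tau_0}-2e^{-2k}$, which proves \eqref{approxlow}.

By the Hahn--Banach theorem there is a function $\eta^*$ with $|\eta^*|\le1$, orthogonal to the polynomials of degree less than $k$, such that $E[\phi(Z)\eta^*(Z)]=\mathcal E$. Put
\[
\epsilon=\tfrac\zeta2\min\{1,\sqrt{p/N}\},\qquad\eta=\epsilon\eta^*,\qquad v_0(t)=v_1(t)=\zeta_0\operatorname{sign}(t).
\]
Lemma~\ref{lem:tv} applies with $\omega\le Cp^{-4}$. Since $n\le p/\gamma$, the distance between the mixtures tends to zero.

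It remains to compute the targets. Equation \eqref{model} reads $E[X\{S-h(X^T\beta)\}]=0$. For $\beta=\tau u$, its components orthogonal to $u$ vanish, because the corresponding coordinates of $X$ are centered and independent of $(u^TX,S)$. Under both distributions, $E(S\,u^TX)=\zeta_0E|Z|=E\phi(Z)$. So $\beta=\tau_0u$ under $P_{0,u}$. Under $P_{1,u}$ the equation is $\psi(\tau)=E\phi(Z)$, where
\[
\psi(\tau)=E[Zh(\tau Z)\{1+\eta(Z)\}].
\]
We have $\psi(0)=0$, $\psi(\tau_0)=E\phi(Z)+\epsilon\mathcal E$ and $0<\psi'\le1/2$. Hence the root $\tau_1$ lies in $(0,\tau_0-2\epsilon\mathcal E]$. Both families therefore belong to $\mathcal W$, and their signal levels differ by at least $2\tau_0\epsilon\mathcal E$. Le Cam's argument and \eqref{approxlow} give the second term. \qed

\pf{Theorem \ref{thm:sq}}
We use the two families from the second part of the proof of Theorem~\ref{thm:main}, with $N=n$ and $k>(12\kappa+8)/\alpha$. Since $N\le p$, the number $\epsilon$ is a positive constant, and the two values of $\theta$ differ by a constant. Also $\omega\le Cp^{-6\kappa-4}$. We may condition on any internal randomness of the procedure.

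Let $\psi_1,\psi_2,\dots$ be the queries, and $T^*$ the output, when every query $\psi$ is answered by $E_\Q\psi(X)$. These are functions of the labeled sample $\mathcal L$. We may normalize the queries so that $E_\Q\psi_j^2=1$; zero queries are trivial, and those with infinite second moment may be answered by $0$. Under $P_{0,u}$ all these answers are valid.

Under $P_{1,u}$, the error of the $j$th answer is $\langle\psi_j,\eta_u\rangle$, where $\eta_u(x)=\eta(u^Tx)$ and the inner product is that of $L^2(\Q)$. The squared tolerance is at least $p^{-2\kappa}/2$. By the Cauchy--Schwarz inequality in $L^2(\Q\times\Q)$ and by \eqref{mehler},
\[
E\big[\langle\psi_j,\eta_u\rangle^2\mid\mathcal L\big]=\big\langle\psi_j\otimes\psi_j,\,E(\eta_u\otimes\eta_u\mid\mathcal L)\big\rangle\le\big\{E(\langle\eta_u,\eta_{u'}\rangle^2\mid\mathcal L)\big\}^{1/2}\le\big\{E(|\varrho|^k\mid\mathcal L)\big\}^{1/2}.
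\]
By Lemma~\ref{lem:tv}(b), Markov's inequality and a union bound, the probability that some answer is invalid is at most $2p^{3\kappa}\sqrt\omega$, which tends to zero.

Consider the rule that answers $E_\Q\psi(X)$ whenever this is valid, and gives the true expectation otherwise. Under both mixtures, $T=T^*$ with probability tending to one. By Lemma~\ref{lem:tv}(c) and Le Cam's argument, $T^*$ errs by a positive constant with probability at least $1/4$ under one of the mixtures. For large $p$, the same holds for $T$ with probability at least $1/8$, and hence under some $P_{i,u}\in\mathcal M_2$. \qed

\end{document}
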